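# Minimax Rates for Treatment Effects with Mismeasured Covariates and Many Informative Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far multiple outcomes can compensate for error in the covariates. Each of $N$ units has $p$ latent covariates, one unbiased noisy measurement of them, a treatment that is unconfounded given the latent covariates, and $d\ge p$ outcomes. In each treatment arm, the covariate density is bounded above and below on a cube, and the outcome means are $\beta$-Hölder, $\beta>1$, and jointly bi-Lipschitz. Errors are sub-Gaussian with unknown laws. The outcome noise has an independent part and a dependent part of size $\rho\in[0,1]$. The minimax rate for the conditional treatment effect at an interior point, in root mean square over outcomes, is

$$N^{-\frac{\beta}{2\beta+p}}+(d\,\ell)^{-\frac\beta2}+\rho^{\frac{\beta}{\beta+1}},\qquad \ell=\min\{d,\ \log(e+Nd^{-\beta-p/2})\}.$$

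The rate for error-free covariates is therefore attainable exactly when $d\gtrsim N^{2/(2\beta+p)}$ and $\rho\lesssim N^{-(\beta+1)/(2\beta+p)}$. In that regime, under two further variance conditions, Wald ellipsoids for finitely many effects shrink at nearly the same rate.

**Keywords:** measurement error, multiple outcomes, heterogeneous treatment effects, minimax rates, partial identification

## 1 Introduction

Methods for heterogeneous treatment effects compare units with similar covariates. When a covariate such as ability or health is recorded with error, units that look similar need not be similar, and the comparison is biased in samples of any size. If the error is normal with known variance, the bias can be removed only at a logarithmic rate (Fan and Truong, 1993). If the error law is unknown, the effect is generally not identified.

Nareklishvili (2025) extends the generalized random forest of Athey et al. (2019) to correlated outcomes. That paper argues that a misspecified covariance becomes more harmful as outcomes are added, and it names mismeasured covariates as the next problem. The two issues are connected. Every outcome carries information about the latent covariates, so additional outcomes help to locate a unit. Noise shared across outcomes can imitate a change in the covariates, so correlation limits that help.

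This paper gives the exact order of both effects in a nonparametric model whose outcome means are smooth and jointly separate covariate values. Define

$$r=N^{-\frac{\beta}{2\beta+p}}+(d\,\ell)^{-\frac\beta2}+\rho^{\frac{\beta}{\beta+1}},\qquad \ell=\min\{d,\ \log(e+Nd^{-\beta-p/2})\}. \tag{1}$$

Theorems 1 and 2 show that $r$ is the minimax rate under Assumptions 1–4, for all $N$, $d\ge p$ and $\rho\in[0,1]$. The error laws are unknown and may change arbitrarily with the covariates. The propensity score need not be smooth.

Three conclusions follow in this model. First, with independent outcome noise, $N^{2/(2\beta+p)}$ outcomes are necessary and sufficient, in order of magnitude, to recover the rate for error-free covariates. For very smooth means this is an arbitrarily small power of $N$. Second, unknown dependence of size $\rho\asymp1/d$, which corresponds to a covariance matrix with bounded eigenvalues, raises the requirement to $N^{(\beta+1)/(2\beta+p)}$. For $p=1$ and $\beta=4$, the two requirements are $N^{2/9}$ and $N^{5/9}$. Third, the largest identified set has diameter of order $d^{-\beta}+\rho^{\beta/(\beta+1)}$.

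The estimator is not a forest, but it keeps two features of the multi-outcome forest. Its weights are shared by many outcomes, and they are honest. Here honesty applies across outcomes as well as across units.

## 2 Related Literature

With observed covariates, the first term of (1) is the rate of Stone (1980). Kennedy et al. (2024) and Liu and Neykov (2026) obtain minimax rates when the effect is smoother than the nuisance functions, a refinement not pursued here. Deconvolution methods use a known error law (Stefanski and Carroll, 1990; Fan and Truong, 1993; Delaigle et al., 2009). A recent preprint, arXiv:2612.42617, finds how much replication restores error-free rates in high-dimensional prediction. Proxies and parallel outcomes yield identification under completeness or rank conditions (Hu and Schennach, 2008; Miao et al., 2018; Wu et al., 2023; Zhou et al., 2024). Completeness fails for binary outcomes and a continuous covariate, a case covered below.

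The closest work lets the number of measurements per unit grow. Douglas (1997) and Williams (2019) establish consistency and identification in that limit. Feng (2020), Bonhomme et al. (2022) and Deaner et al. (2025) match or group units on estimated latent positions. Their settings and targets differ from the present ones. To my knowledge, their error bounds contain a term no smaller than $1/d$, whatever the smoothness. Bonhomme et al. (2024) remove higher-order bias using a parametric likelihood. The scales $1/d$ and $(d\log N)^{-1/2}$ appear in Tian et al. (2017) and Vinayak et al. (2019), who estimate a mixing distribution from identically distributed binary trials. I know of no earlier minimax rate in which each outcome has its own unknown mean function and error law.

Several tools are borrowed. Inner products with other units eliminate unknown variances, as in Zhang et al. (2017). Independent measurements identify polynomial moments, as in Hausman et al. (1991). The product $\prod_j(1+it_j)$ replaces a complex exponential, as in McLeish (1974). The lower bound in $\rho$ exploits the small-variance bias described by Chesher (1991).

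## 3 The Effect of Covariance on Attainable Accuracy

This section is informal. Consider a tutoring program evaluated with $d$ test items, where a student of ability $X$ answers each item correctly with probability $X$. The average score locates one student only to within $d^{-1/2}$.

Population quantities can be resolved more finely. A product of $j$ distinct items is unbiased for $X^j$, so the items identify $d$ moments and resolve features of width $1/d$. In a finite sample, local moments can be estimated only up to an order of about $\log N$, and the width becomes $(d\log N)^{-1/2}$. A $\beta$-smooth function can hide a feature of width $h$ and height $h^\beta$. This explains the second term of (1).

Now let a shock of variance $\rho$, such as a poor night of sleep, move all items together. The items then measure $V=X+\text{shock}$. If the variance of the shock changes over a distance $h$, then $\mathbb E[X\mid V]-V$ has order $\rho/h$. This distortion can be mistaken for a $\beta$-smooth change in the means when $\rho/h\le h^\beta$. The largest such distortion is the third term of (1).

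The main difficulty is that different outcomes have different, unknown mean functions. Their products are then no longer unbiased for powers of any single quantity.

## 4 Weighting with Multiple Outcomes

### 4.1 Setup and Identification Assumptions

The data are $N$ independent copies of $(\tilde X,W,Y)$, with $W\in\{0,1\}$ and $Y=Y(W)\in\mathbb R^d$. The covariate $X\in[0,1]^p$ is not observed. Put $\mu_w(x)=\mathbb E[Y(w)\mid X=x]$. The estimand is

$$\theta(x_0)=\mu_1(x_0)-\mu_0(x_0)$$

at a fixed interior point $x_0$. For outcome vectors, write $\langle u,v\rangle=d^{-1}\sum_ju_jv_j$ and $\|v\|^2=\langle v,v\rangle$. The symbol $|\cdot|$ denotes the ordinary Euclidean norm. Fix $\beta>1$ and $L\ge2$, and let $k=\lceil\beta\rceil-1$.

**Assumption 1** (Unconfoundedness and overlap). *$(Y(0),Y(1))\perp W\mid X$. For each $w$, $\mathbb P(W=w)\ge1/L$, and the density of $X$ given $W=w$ lies in $[1/L,L]$ on $[0,1]^p$.*

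**Assumption 2** (Smoothness). *Each coordinate of $\mu_w$ has $\beta$-Hölder norm at most $L$. That is, its derivatives of order at most $k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$.*

**Assumption 3** (Informative outcomes). *$\|\mu_w(x)-\mu_w(x')\|\ge|x-x'|/L$ for all $w,x,x'$.*

For $p=1$, it is enough that a fixed fraction of the outcomes have slopes bounded away from zero. The researcher need not know which ones.

**Assumption 4** (Errors). *$\tilde X=X+U$ and $Y=\mu_W(X)+\zeta+\eta$. Given $(X,W)$, the variables $U,\zeta,\eta_1,\dots,\eta_d$ are independent and centered, the coordinates of $U$ and $\eta$ are sub-Gaussian with variance proxy $L$, and*

$$\mathbb E\,\zeta_j^4\le L,\qquad \mathbb E\,e^{\langle v,\zeta\rangle}\le e^{\rho\|v\|^2/2}\quad\text{for all }j\text{ and }v\in\mathbb R^d.$$

The coordinates of $\zeta$ may depend on each other in any way. A Gaussian $\zeta$ with covariance $\Sigma$ has $\rho=\|\Sigma\|_{\rm op}/d$. For standardized equicorrelated Gaussian noise, $\rho$ can be taken to be the correlation. Let $\mathcal P$ denote the class of models that satisfy Assumptions 1–4.

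### 4.2 A Pilot Estimator

The two arms are treated separately, so I drop the index $w$ and write $f$ for the covariate density in the arm. Fix a failure probability $\varepsilon$. Set

$$h=\max\{N^{-\frac1{2\beta+p}},\ \Gamma(d\ell)^{-\frac12},\ \rho^{\frac1{\beta+1}}\},\quad H=\max\{h,d^{-\frac12}\},\quad \lambda=\frac1{dh^2},\quad \tau=\frac{\sqrt\rho}h.$$

The tuning constants $M,C_0,\dots,C_3,c_1,\Gamma,h_0$ are chosen in the proofs and depend only on $(p,\beta,L,x_0,\varepsilon)$. If $h>h_0$, or if a step below is undefined, the estimate is zero. Otherwise, divide the arm into $M$ anchor units and three folds of size $n\asymp N$.

**Step 1: linear summaries.** Clip the anchors' outcomes to $[-C_0,C_0]$, obtaining $\bar Y_1,\dots,\bar Y_M$. Let $A$ be the matrix with rows $\bar Y_a^\top/d$. Assign each outcome independently and uniformly to one of the blocks $0,\dots,k+2$. Let $A_l$ be $(k+3)A$ with the columns outside block $l$ set to zero. The summary $A_lY\in\mathbb R^M$ has conditional mean $g_l(X)$, where $g_l=A_l\mu$.

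**Step 2: a pilot value.** Partition $\mathbb R^M$ into cubes of side $H$, and keep those that meet the ball of radius $C_1$ about zero. A unit belongs to the cube that contains $A_1Y$. Call a cube *full* if it holds at least $2c_1nH^p$ units of the first fold. Select the full cube whose average $\tilde X$ is closest to $x_0$. Let $y$ be the average of $Y$ over the units of the second fold in that cube.

### 4.3 The Weights

**Step 3: candidate weights.** Fix a strictly positive Schwartz function $\kappa$ on $\mathbb R^M$ whose Fourier transform is supported in the unit ball. For example, take $\kappa=\phi^2*\phi^2$ with $\phi\ne0$ a real Schwartz function of small enough bandwidth. For a polynomial $P$ of degree at most $k$, write $\kappa(z)P(z)=\int\hat\kappa_P(s)e^{is\cdot z}ds$, and let $|P|$ be the norm of its coefficients. For $z\in\mathbb R^M$ and $b=(b_1,\dots,b_d)\in(\mathbb R^M)^d$, define

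$$F_P(z,b)=\operatorname{Re}\int\hat\kappa_P(s)\,e^{is\cdot z}\prod_{j=1}^d(1+is\cdot b_j)e^{-is\cdot b_j}\,ds. \tag{2}$$

Let the center $\xi$ range over the points of $h\mathbb Z^M$ within $C_2H$ of $A_{k+2}y$. For $v\in\mathbb R^d$, put

$$z(v)=\frac{A_{k+2}v-\xi}h,\qquad b_j(v)=\frac{(A_{k+2})_{\cdot j}\,(v_j-y_j)}h.$$

The candidate $(\xi,P)$ gives a unit the weight

$$\omega=\exp\{-|A_{k+1}(Y-y)|^2/H^2\}\;F_P\big(z(Y),b(Y)\big). \tag{3}$$

The difference $z(v)-\sum_jb_j(v)$ does not depend on $v$. Hence $F_P(z(v),b(v))$ is affine in each $v_j$ separately, and

$$\mathbb E\big[F_P(z(Y),b(Y))\mid X,\zeta\big]=F_P\big(z(v),b(v)\big)\quad\text{at }v=\mu(X)+\zeta. \tag{4}$$

Identity (4) removes the independent noise exactly, whatever its distribution.

**Step 4: moment conditions.** For a variable $\Psi$, write $\mathbb L\Psi=(nh^p)^{-1}\sum_i\omega_i\Psi_i$, with the sum taken over the third fold. Minimize

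$$\Delta=|\mathbb L1-1|+|\mathbb L(\tilde X-x_0)|+\sum_{l=1}^k|\mathbb L(A_lY-\xi_l)|+\sum_{j=2}^k\Big|\mathbb L\bigotimes_{l=1}^j(A_lY-\xi_l)\Big| \tag{5}$$

over $\xi$, over $|P|\le C_3$, and over vectors $\xi_l$ with $|\xi_l|\le C_3$. Let $Y^0$ be $Y$ with the coordinates outside block $0$ set to zero. Estimate block $0$ of $\mu(x_0)$ by $\mathbb LY^0$. Repeat Steps 3 and 4 with the block labels shifted cyclically until every block has been estimated. The difference between the two arms is $\hat\theta$.

## 5 Large Sample Properties

Assumptions 1–4 hold in Lemmas 1–5, with $\Gamma$ large and $h\le h_0$. The constants $c,C$ in these lemmas depend only on $(p,\beta,L,x_0,\varepsilon)$. They do not depend on $\Gamma$, which is chosen after them, or on $h_0$, which is chosen last.

**Lemma 1.** *With probability at least $1-\varepsilon$, $|g_l(x)-g_l(x')|\ge c|x-x'|$ for all $l,x,x'$.*

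*Proof.* See Appendix B. □

**Lemma 2.** *Given the event in Lemma 1, $\|y-\mu(x_0)\|\le CH$ with probability at least $1-\varepsilon$.*

*Proof.* See Appendix C. □

From now on, condition on Steps 1 and 2 and on these two events. Put $z_x=z(\mu(x))$, $\bar\omega(x,\zeta)=\mathbb E[\omega\mid X=x,\zeta]$ and $q=p+2k+2$. Let $G_x(\zeta)$ be the mean of the exponential factor in (3), taken over $\eta$ given $X=x$ with $\zeta$ held fixed.

**Lemma 3.** *For every $\xi$, $x$ and $|P|\le1$:*

*(a)* $|\bar\omega(x,0)-G_x(0)\kappa(z_x)P(z_x)|\le C\Gamma^{-1}(1+|z_x|)^{-q}$;

*(b)* $\mathbb E[\,|\bar\omega(x,\zeta)-\bar\omega(x,0)|^2\mid X=x]^{1/2}\le C\tau(1+|z_x|)^{-q}$;

*(c)* $\mathbb E[\omega^{12}\mid X=x]\le C\exp\{C\lambda-c|x-x_0|^2/H^2\}$.

*Proof.* See Appendix D. □

Each candidate defines a signed measure on the latent space,

$$\nu(dx)=h^{-p}\,\mathbb E[\omega\mid X=x]\,f(x)\,dx.$$

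Let $x_\xi$ minimize $|g_{k+2}(x)-\xi|$. Then $h|z_x|\ge\frac12|g_{k+2}(x)-g_{k+2}(x_\xi)|\ge c|x-x_\xi|$. Lemma 3 therefore gives

$$\int|x-x_\xi|^j\,d|\nu|\le C|P|h^j,\qquad 0\le j\le k+1. \tag{6}$$

The weights thus localize the latent covariate at scale $h$, even when $h$ is far below $d^{-1/2}$.

Call $\Psi(\tilde X,Y)$ a *test variable* if it is one of the following:

- a coordinate of $\tilde X$;
- a product of one coordinate of $A_lY$ for each $l$ in a possibly empty subset of $\{1,\dots,k\}$;
- the vector $Y^0$, measured in $\|\cdot\|$.

Write $\psi(x)=\Psi(x,\mu(x))$.

**Lemma 4.** *With probability at least $1-\varepsilon$, $|\mathbb L\Psi-\int\psi\,d\nu|\le C|P|h^\beta$ for all candidates and all test variables.*

*Proof.* See Appendix E. □

**Lemma 5.** *On the event in Lemma 4, every minimizer of (5) satisfies $|\int\varphi\,d\nu-\varphi(x_0)|\le Ch^\beta$ for all $\varphi$ of $\beta$-Hölder norm at most one.*

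*Proof.* See Appendix F. □

**Theorem 1** (Upper bound). *Let $\beta>1$ and $\varepsilon>0$. There is a constant $C=C(p,\beta,L,x_0,\varepsilon)$ such that, for all $N\ge1$, $d\ge p$ and $\rho\in[0,1]$, the estimator of Section 4 can be tuned so that*

$$\sup_{\mathcal P}\mathbb P\big(\|\hat\theta-\theta(x_0)\|>Cr\big)\le\varepsilon.$$

*Proof.* Note that $h^\beta\le\Gamma^\beta r$. If $h>h_0$, the error is at most $2L\le2Lh_0^{-\beta}h^\beta$. Otherwise, apply Lemma 4 to $Y^0$ and Lemma 5 to each coordinate of $\mu$. The error in block $0$ is then at most $Ch^\beta$. Add over the blocks and the arms, and run the lemmas with $\varepsilon$ divided by the number of events used. □

**Theorem 2** (Lower bound). *Let $\beta>1$, and let $L$ exceed a constant that depends on $(p,\beta)$. There is a constant $c=c(p,\beta,x_0)>0$ such that, for all $N\ge1$, $d\ge p$ and $\rho\in[0,1]$,*

$$\inf_{\tilde\theta}\sup_{\mathcal P}\mathbb P\big(\|\tilde\theta-\theta(x_0)\|\ge cr\big)\ge\tfrac13,$$

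*where the infimum is over all estimators.*

*Proof.* See Appendix G. □

**Corollary 1.** *Under the conditions of Theorem 2:*

*(a) The rate $N^{-\beta/(2\beta+p)}$ is attainable over $\mathcal P$ if and only if $d\gtrsim N^{2/(2\beta+p)}$ and $\rho\lesssim N^{-(\beta+1)/(2\beta+p)}$.*

*(b) If $\rho\asymp1/d$, the minimax rate is $N^{-\beta/(2\beta+p)}+d^{-\beta/(\beta+1)}$.*

*(c) Among pairs of models in $\mathcal P$ with the same law of $(\tilde X,W,Y)$, the supremum of the distance between their values of $\theta(x_0)$ has order $d^{-\beta}+\rho^{\beta/(\beta+1)}$.*

*Proof.* Put $\Lambda=Nd^{-\beta-p/2}$. The ratio of the second term of (1) to the first is $(\Lambda^{2/(2\beta+p)}/\ell)^{\beta/2}$, which is bounded exactly when $\Lambda$ is bounded. Comparing the third term with the first completes (a). Part (b) holds because $\beta/2>\beta/(\beta+1)$. For the upper bound in (c), apply Theorem 1 to both models with $\varepsilon=1/3$ and let $N\to\infty$. The pairs that give the lower bound are constructed in Appendix G. □

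For Gaussian noise with bounded eigenvalues, only the misspecified part of the covariance has to be counted in $\rho$.

**Corollary 2.** *Let Assumptions 1–3 hold, let $d\ge2$, and let $U$ be as in Assumption 4. Given $(X,W)$, let the outcome noise be $\mathcal N(0,\Sigma(X,W))$ and independent of $U$. Suppose that a known covariance matrix $\Sigma_0$ satisfies $\|\Sigma_0\|_{\rm op}\le L$ and $\|\Sigma(X,W)-\Sigma_0\|_{\rm op}\le\delta\le1$. Then the rate (1) is attainable with $\rho=2\delta/d$.*

*Proof.* Add independent $\mathcal N(0,(L+1)I-\Sigma_0)$ noise to $Y$. The total covariance is $(L+1-\delta)I$ plus a matrix between $0$ and $2\delta I$. Assumption 4 then holds with a larger $L$. □

The last result returns to joint inference. Fix a set $J$ of outcomes whose size does not depend on $N$, and place them in block $0$. Before Step 1, set aside $n'=\lfloor N/a_N^2\rfloor$ units from each arm. With the weight function selected in Step 4, compute $h^{-p}\omega Y_J$ for these units. Let $\hat\theta_J$ be the difference between the two sample means. Let $\hat V$ be the sum of the two sample covariance matrices, divided by $n'$.

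**Theorem 3** (Wald ellipsoid). *Let Assumptions 1–4 hold with $d\ge N^{2/(2\beta+p)}$ and $\rho\le N^{-(\beta+1)/(2\beta+p)}$. For $j\in J$, suppose that $\operatorname{Var}(\eta_j\mid X,W)\ge1/L$ and $\operatorname{Var}(\zeta_j\mid X,W)\le L\rho$. Let $a_N\to\infty$ with $a_N=o(N^{\beta/(2\beta+p)})$. For each $\varepsilon>0$, the weights can be tuned so that*

$$\limsup_{N\to\infty}\Big|\mathbb P\big\{(\hat\theta_J-\theta_J(x_0))^\top\hat V^{-1}(\hat\theta_J-\theta_J(x_0))\le\chi^2_{|J|,1-\alpha}\big\}-(1-\alpha)\Big|\le\varepsilon.$$

*Outside an event of probability $\varepsilon+o(1)$, the diameter of this ellipsoid is $O(a_NN^{-\beta/(2\beta+p)})$.*

*Proof.* See Appendix H. □

## 6 Conclusion

Outcomes whose means are smooth and jointly separate covariate values can substitute for accurate covariates, even when no error distribution is known. Equation (1) gives the number of outcomes required and the amount of unmodeled dependence that can be tolerated. Once covariates are mismeasured, dependence among outcomes affects the rate of convergence itself, in addition to the shape of the confidence region.

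The results have limits. The tuning uses $\beta$, $L$ and $\rho$, and I have not optimized the constants or studied numerical performance. The lower bounds use measurement errors whose law depends on $X$, so they do not rule out faster rates when that law is known. Whether a recursive partitioning method can attain (1) remains open.

## A Preliminary Facts

Take $\Gamma\ge1$ and $h\le h_0\le\Gamma^{-2}$. Since $1\le\ell\le d$ and $\lambda H^2=\max\{1,\lambda\}/d$,

$$d^{-1}\le h,\quad \sqrt\rho\le h\le H\le\sqrt h,\quad \tau^2\le h^{\beta-1},\quad \tau\sqrt\rho\le h^\beta,\quad \lambda\le\frac\ell{\Gamma^2},\quad \frac\lambda d\le\lambda H^2\le\Gamma^{-2}. \tag{7}$$

A small $h_0$ thus makes $1/N$, $1/d$, $\rho$, $H$ and $\tau$ as small as needed. With probability at least $1-\varepsilon$, each arm has at least $N/(2L)$ units. We condition on such treatment assignments.

The entries of $A_l$ are $O(1/d)$. Hence $|A_lv|\le C\|v\|$, and the coordinates of $g_l$ have bounded Hölder norm. Given $X$, the vectors $A_l\eta$ and $A_l\zeta$ are sub-Gaussian with proxies $C/d$ and $C\rho$.

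If $Z\in\mathbb R^M$ is sub-Gaussian with bounded proxy, splitting on the event $|Z|>|a|/2$ gives

$$\mathbb Ee^{-|a+Z|^2}+\big|\nabla_a\mathbb Ee^{-|a+Z|^2}\big|+\mathbb P(|a+Z|\le\sqrt M)\le Ce^{-c|a|^2}. \tag{8}$$

Finally, put $\gamma=\min\{\beta-1,1\}$. The gradients of the outcome means are $\gamma$-Hölder.

## B Lemma 1

*Proof.* Let $\mathcal S$ be the set of secants $(\mu(x)-\mu(x'))/|x-x'|$. Each has bounded sup norm and satisfies $\|s\|\ge1/L$.

Take $t<1/4$. A segment shorter than $t$ lies within distance $Ct$ of a parallel segment of length $t$ in the cube. Their secants differ by at most $Ct^\gamma$ in sup norm. Secants of segments of length at least $t$ are $C/t$-Lipschitz in the endpoints. Hence, for each $u>0$, the set $\mathcal S$ has a sup-norm $u$-net whose size $n(u)$ is bounded independently of $d$.

Now fix $t$ small. For each $s\in\mathcal S$ there is a secant $s'$ of a segment of length at least $t$ with $\langle s',s\rangle\ge1/(2L^2)$. One endpoint $x$ of that segment satisfies $|\langle\mu(x),s\rangle|\ge t/(4L^2)=:4c_0$.

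Choose $M$ so large that, with probability at least $1-\varepsilon/3$, the anchors' covariates form a fine net of the cube. Then $\max_a|\langle\mu(X_a),s\rangle|\ge3c_0$ for all $s\in\mathcal S$. Using $\mathbb E|\bar Y_{aj}-Y_{aj}|\le\mathbb EY_{aj}^2/C_0$ and the $u$-net,

$$\mathbb E\sup_{s\in\mathcal S}|\langle\bar Y_a-\mu(X_a),s\rangle|\le C\{C_0^{-1}+u+n(u)(d^{-1/2}+\sqrt\rho)\},$$

where $C$ does not depend on $C_0$. Choose $C_0$ large, then $u$ small, then $h_0$ small. By Markov's inequality, $|As|\ge2c_0$ on $\mathcal S$, except on a further event of probability $\varepsilon/3$.

Given $A$, the random block assignment has $\mathbb EA_ls=As$ and $\mathbb E|(A_l-A)s|^2\le C/d$. For any new net radius $u$,

$$\mathbb E\sup_{s\in\mathcal S}|(A_l-A)s|\le C\{u+n(u)d^{-1/2}\}.$$

This too can be made arbitrarily small. Hence $|A_ls|\ge c_0$ for all $l$ and $s$, with total probability at least $1-\varepsilon$. □

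## C Lemma 2

*Proof.* For a cube $Q$, let $1_Q$ indicate $A_1Y\in Q$, and let $x_Q$ minimize the distance from $g_1(x)$ to the center of $Q$. By Lemma 1, the distance from any $g_1(x)$ to this center is at least $c|x-x_Q|$. Then (8) gives

$$\mathbb E[1_Q\mid X=x]\le Ce^{-c|x-x_Q|^2/H^2}. \tag{9}$$

Given $X$, the error $U$ is centered and independent of $Y$. Therefore $\mathbb E1_Q\le CH^p$ and $|\mathbb E1_Q(\tilde X-x_Q)|\le CH^{p+1}$.

The $j$th absolute moments of $1_Q$ and $1_Q(\tilde X-x_Q)$ are at most $C^jj!\,H^p$. By Bernstein's inequality, their first-fold averages are within $H^{p+1}$ of their means for all retained cubes, except with probability

$$CH^{-M}\exp(-cnH^{p+2})\le CH^{-M}\exp(-cH^{2-2\beta}).$$

This is small because $\beta>1$.

With probability at least $cH^p$, a unit has $|X-x_0|\le H$ and $|A_1Y-g_1(x_0)|\le CH$. So some cube $Q_0$ within $CH$ of $g_1(x_0)$ has probability at least $3c_1H^p$, which defines $c_1$. For large $C_1$ this cube is retained. It is full, and $|x_{Q_0}-x_0|\le CH$.

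Every full cube $Q$ has probability at least $c_1H^p$, and its average $\tilde X$ is within $CH$ of $x_Q$. The selected cube therefore satisfies $|x_Q-x_0|\le CH$.

For $\|v\|\le1$, the variable $\langle v,\zeta+\eta\rangle$ has conditional standard deviation at most $CH$. Also, $\mathbb E[\|Y\|^4\mid X]\le C$. For a unit of the second fold, (9) and the Cauchy–Schwarz inequality give

$$\|\mathbb E1_Q(Y-\mu(x_0))\|\le CH^{p+1},\qquad \mathbb E1_Q\|Y-\mu(x_0)\|^2\le CH^p.$$

Note that $H^p/n\le CH^{2p+2}$. By Chebyshev's inequality, with the required probability the second-fold average of $1_Q(Y-\mu(x_0))$ has norm at most $CH^{p+1}$, and the average of $1_Q$ is at least $c_1H^p/2$. Their ratio is $y-\mu(x_0)$. □

## D Lemma 3

*Proof.* For complex $w$, $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$. Hence $|(1+w)e^{-w}|\le e^{|w|^2/2}$. The product in (2) is therefore an entire function of $(s,b)$ bounded by $\exp(|s|^2|b|^2/2)$.

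Apply Cauchy's estimates in $s$ and along any unit direction in $b$. For real $|s|\le1$, the derivatives of the product of order at most $q$ in $s$ and at most one in $b$ are bounded by $Ce^{C|b|^2}$, with constants free of $d$. Integrating by parts $q$ times in (2) gives

$$|F_P|+|\nabla_{(z,b)}F_P|\le C(1+|z|)^{-q}e^{C|b|^2},\qquad F_P(z,0)=\kappa(z)P(z). \tag{10}$$

The two factors of (3) use different blocks. By (4), $\bar\omega(x,\zeta)=G_x(\zeta)F_P(z(v),b(v))$ at $v=\mu(x)+\zeta$. This formula defines $\bar\omega$ for every value of $\zeta$. Put

$$\Xi=(|A_{k+1}\zeta|+|A_{k+2}\zeta|)/h+\sqrt\lambda\,\|\zeta\|.$$

If $\rho=0$, then $\Xi=0$. Otherwise, each $\zeta_j$ is sub-Gaussian with proxy $\rho d$, and $\lambda\rho d=\tau^2$. Jensen's inequality over $j$ and Hölder's inequality give $\mathbb E[e^{c\Xi^2/\tau^2}\mid X]\le C$.

Let $t=|x-x_0|/H$. Along the path $v=\mu(x)+u\zeta$, $0\le u\le1$, Lemmas 1 and 2 and (7) give

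$$|A_{k+1}(v-y)|^2/H^2\ge ct^2-C-C\Xi^2,$$

$$|b(v)|^2\le C\lambda\|v-y\|^2\le C\Gamma^{-2}(1+t^2)+C\Xi^2,$$

$$(1+|z(v)|)^{-q}\le(1+|z_x|)^{-q}(1+\Xi)^q.$$

By (8), the factor $G_x$ and its gradient in $A_{k+1}v/H$ decay like $e^{-ct^2}$. For large $\Gamma$, this decay dominates the growth $e^{C\Gamma^{-2}t^2}$ in (10).

For (a), set $\zeta=0$ and apply the mean value theorem in $b$, using $|b|\le C\Gamma^{-1}(1+t)$.

For (b), the derivatives of $A_{k+1}v/H$, $z(v)$ and $b(v)$ in $u$ have norm at most $C\Xi$. Thus

$$|\bar\omega(x,\zeta)-\bar\omega(x,0)|\le C\,\Xi\,e^{C\Xi^2}(1+|z_x|)^{-q}.$$

Since $\tau$ is small, the $L^2$ norm of $\Xi e^{C\Xi^2}$ is at most $C\tau$.

For (c), apply (8) with $Z=A_{k+1}(\zeta+\eta)/H$. The exponential factor lies in $[0,1]$, so its 24th moment is at most $Ce^{-ct^2}$. By (10), the 24th moment of the other factor is at most

$$C\,\mathbb Ee^{C\lambda\|Y-y\|^2}\le Ce^{C\lambda}\;\mathbb Ee^{C\Xi^2}\prod_j\mathbb Ee^{C\lambda\eta_j^2/d}\le Ce^{C\lambda},$$

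because $\lambda/d\le\Gamma^{-2}$. The Cauchy–Schwarz inequality completes the proof. □

## E Lemma 4

*Proof.* **Bias.** Given $(X,\zeta)$, the weight and the factors of $\Psi$ are independent. Hence

$$\mathbb E[\omega\Psi\mid X=x,\zeta]=\bar\omega(x,\zeta)\,\Psi(x,\mu(x)+\zeta).$$

For scalar $\Psi$, write the last factor as $\psi(x)+R_1+R_2$, where $R_1$ is linear in $\zeta$. The conditional $L^2$ norms of $R_1$ and $R_2$ are at most $C\sqrt\rho$ and $C\rho$. The same holds for $\langle v,Y^0\rangle$, uniformly in $\|v\|\le1$.

Since $R_1$ is centered, $\bar\omega(x,0)$ may be subtracted from the factor that multiplies it. Lemma 3 gives

$$\big|\mathbb E[\bar\omega(x,\zeta)(R_1+R_2)\mid X=x]\big|\le C|P|(\tau\sqrt\rho+\rho)(1+|z_x|)^{-q}.$$

Integrate over $x$ as in (6), and use (7):

$$\Big|h^{-p}\mathbb E\,\omega\Psi-\int\psi\,d\nu\Big|\le C|P|h^\beta. \tag{11}$$

**Variance.** Test variables have bounded conditional fourth moments. Lemma 3(c) gives $\mathbb E\,\omega^2|\Psi|^2\le Ce^{C\lambda}H^p$ for $|P|\le1$. By linearity, it suffices to consider monomials $P$. There are at most $C(H/h)^M$ centers, and $H/h=\max\{1,\sqrt\lambda\}$. The sum of the variances of $\mathbb L\Psi$ over centers, monomials and test variables is therefore at most

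$$\frac{Ce^{C'\lambda}}{Nh^p}.$$

Take $\Gamma^2\ge2C'$ and put $\Lambda=Nd^{-\beta-p/2}$. Then

$$e^{C'\lambda}\le(e+\Lambda)^{1/2}\le C\max\{1,\Lambda\ell^{-\beta-p/2}\}\le CNh^{2\beta+p}.$$

The sum of the variances is at most $Ch^{2\beta}$. Chebyshev's inequality and (11) prove the lemma. □

## F Lemma 5

*Proof.* **A good candidate exists.** For large $C_2$, some center satisfies $|\xi-g_{k+2}(x_0)|\le\sqrt Mh$. Put $u=(x-x_0)/h$. Then $1+|z_x|\asymp1+|u|$.

By Lemma 1, the Jacobian of $g_{k+2}$ at $x_0$ has a bounded left inverse $B$, and

$$B(z_x-z_{x_0})=u+O(h^\gamma|u|^{1+\gamma}),\qquad |B(z_x-z_{x_0})|\le C|u|.$$

For a polynomial $\pi$ of degree at most $k$ on $\mathbb R^p$, take $P(z)=\pi(B(z-z_{x_0}))$. For any other such polynomial $\pi'$, Lemma 3(a) and (b) give

$$\int\pi'(u)\,d\nu=\int\pi'(u)\pi(u)\,G_x(0)\kappa(z_x)f(x)\,du+O\big((\Gamma^{-1}+\tau+h^\gamma)|\pi||\pi'|\big).$$

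The function $G_x(0)\kappa(z_x)f(x)$ is nonnegative. It is at least $c$ on $|u|\le1$, where Jensen's inequality bounds $G_x(0)$ from below. The leading bilinear form is thus uniformly positive definite. For large $\Gamma$ and small $h_0$, the full form has a bounded inverse.

We may therefore choose a bounded $\pi$ such that $\int\pi'\,d\nu=\pi'(0)$ for all $\pi'$. Take $\xi_l=g_l(x_0)$, and let $C_3$ be large enough to admit these choices. Taylor's theorem, (6) and Lemma 4 give $\Delta\le Ch^\beta$.

**Every minimizer is good.** For a minimizer, Lemma 4 shows that each term of (5) remains $O(h^\beta)$ when $\mathbb L\Psi$ is replaced by $\int\psi\,d\nu$. Put

$$m_j=\int(x-x_0)^{\otimes j}d\nu,\qquad m_*=\max_{1\le j\le k}|m_j|.$$

Then $m_0=1+O(h^\beta)$ and $m_1=O(h^\beta)$. Together with (6), these imply $|x_\xi-x_0|\le Ch$. So (6) holds with $x_0$ in place of $x_\xi$, and $m_*\le Ch$. For every $\varphi$ of bounded Hölder norm,

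$$\int\varphi\,d\nu=\varphi(x_0)+\sum_{i=1}^k\frac{D^i\varphi(x_0)m_i}{i!}+O(h^\beta). \tag{12}$$

Let $e_l=g_l(x_0)-\xi_l$. Applying (12) to $g_l-\xi_l$ gives $|e_l|\le C(h^\beta+m_*)\le Ch$.

For $2\le j\le k$, apply (12) to $\varphi=\bigotimes_{l\le j}(g_l-\xi_l)$, whose integral is $O(h^\beta)$. The terms on the right side are as follows.

- The value $\varphi(x_0)=\bigotimes_{l\le j}e_l$ is $O(h^\beta+hm_*)$.
- For $i<j$, every term of $D^i\varphi(x_0)$ retains a factor $e_l$. These orders contribute $O(hm_*)$.
- The term $i=j$ equals $\big(\bigotimes_{l\le j}Dg_l(x_0)\big)m_j+O(hm_*)$.
- Each term with $i>j$ is $O(|m_i|)$.

By Lemma 1, the tensor product of the Jacobians has smallest singular value at least $c$. Hence

$$|m_j|\le C\Big(h^\beta+hm_*+\sum_{j<i\le k}|m_i|\Big).$$

Downward induction from $j=k$ gives $m_*\le C(h^\beta+hm_*)$. For small $h_0$, it follows that $m_*\le Ch^\beta$. Equation (12) now proves the lemma. □

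## G Theorem 2

*Proof.* For each term of (1), I construct two models whose values of $\theta(x_0)$ differ by a constant multiple of that term. Their $N$-sample laws will be within $1/3$ in total variation. Le Cam's two-point bound then proves the theorem. In this appendix $h$ is chosen anew in each case, and $c_2,c_3$ are small constants.

**The common construction.** Treatment is a fair coin. Assign outcome $j$ to a coordinate $i(j)\in\{1,\dots,p\}$ cyclically, so that each coordinate receives at least $d/(2p)$ outcomes.

In each arm, let $V$ be uniform on the cube. Given $V$, let the $Y_j$ be independent signs with means $(V-x_0)_{i(j)}/2$. Put $\tilde X=x_0+2S$. Given $X$, the $S_i$ are independent signs with means $(X-x_0)_i/2$, independent of $Y$.

In the control arm, $X=V$. In the treated arm,

$$X=\Phi(V)=V+a(V)\mathbf e_1,$$

where $a$ is smooth and supported in the interior of the cube.

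If the $\beta$-Hölder norm of $a$ is small, then $\Phi$ is a diffeomorphism of the cube with derivative near the identity, and its inverse has bounded Hölder norm. The model then lies in $\mathcal P$, with $\mu_{1,j}(x)=(\Phi^{-1}(x)-x_0)_{i(j)}/2$. Since $\Phi$ is 2-Lipschitz, $|\Phi^{-1}(x_0)-x_0|\ge|a(x_0)|/2$. Thus

$$\|\theta(x_0)\|\ge c\,|a(x_0)|, \tag{13}$$

whereas $a=0$ gives $\theta(x_0)=0$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\phi(0)=1$. For an integer $R\ge0$, put

$$\phi_R(u)=\binom{2R}R^{-1}\sum_{j=-R}^R(-1)^j\binom{2R}{R+j}\phi(u-j).$$

The translates have disjoint supports. Hence $\phi_R(0)=1$, and each derivative of $\phi_R$ is bounded uniformly in $R$. As a difference of order $2R$, the function $\phi_R$ is orthogonal to polynomials of degree below $2R$. Set

$$a(v)=c_2h^\beta\,\phi_R\Big(\frac{v_1-x_{0,1}}h\Big)\prod_{i\ge2}\phi\Big(\frac{v_i-x_{0,i}}h\Big).$$

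Its Hölder norm is $O(c_2)$, and $a(x_0)=c_2h^\beta$. It vanishes outside the box centered at $x_0$ with half-widths $(R+1)h,h,\dots,h$. The first two cases compare this model with $a=0$.

**The first term.** Take $R=0$ and $h=c_3N^{-1/(2\beta+p)}$. Even if $V$ is revealed, the two models differ only in the mean of $S_1$. The chi-square divergence for one unit is at most $Cc_2^2h^{2\beta+p}\le Cc_2^2/N$, which suffices for small $c_2$.

**The second term.** Take $R=\lceil\ell\rceil$ and $h=c_3(d\ell)^{-1/2}$. Since $\ell\le d$, we have $(R+1)h\le3c_3$, and the box lies inside the cube.

Reveal $V_2,\dots,V_p$ and whether $V$ lies in the box. This can only increase the divergence. The models differ only for treated units in the box. For such a unit, $t=(V_1-x_{0,1})/2$ is uniform on $[-w,w]$, where $w=(R+1)h/2$.

Only $S_1$ and the $d_1\le d$ outcomes with $i(j)=1$ are relevant. Their densities with respect to uniform signs satisfy

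$$p_0=\mathbb E_t\Big[(1+ts_1)\prod_j(1+ty_j)\Big],\qquad p_a-p_0=\frac{s_1}2\,\mathbb E_t\Big[a\prod_j(1+ty_j)\Big].$$

Put $u=dw^2\le3c_3^2\ell$. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ give $p_0\ge e^{-2u}$. Distinct products of signs are orthonormal, and $\mathbb E_t[at^j]=0$ for $j<2R$. The conditional divergence is therefore at most

$$e^{2u}\sum_{j=2R}^{d_1}\binom{d_1}j\big(\mathbb E_t[at^j]\big)^2\le c_2^2h^{2\beta}e^{2u}\sum_{j=2R}^d\frac{u^j}{j!}. \tag{14}$$

If $\ell=d$, the sum is empty. The two models then have the same observable law, and their effects differ by $cd^{-\beta}$.

Otherwise, $Nd^{-\beta-p/2}\le e^\ell$. Since $\sum_{j\ge2R}u^j/j!\le e^{-2R+eu}$, a small $c_3$ makes (14) at most $c_2^2h^{2\beta}e^{-3\ell/2}$. Multiplying by $N$ and by the volume of the box gives at most

$$Cc_2^2\,Nd^{-\beta-p/2}\,\ell\,e^{-3\ell/2}\le Cc_2^2,$$

which suffices.

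**The third term.** Assume $\rho>0$. Take $h=c_3\rho^{1/(\beta+1)}$ and $s=c_2h^{(\beta-1)/2}$, so that $sh\le\sqrt\rho$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ supported in the unit ball, with $\partial_1(\chi^2)(0)\ne0$. The control arm and the law of $\tilde X$ given $X$ remain as above.

In the treated arm of the first model, $X$ is uniform, $\sigma$ is an independent fair sign, and

$$V=X+\sigma sh\,\chi\Big(\frac{X-x_0}h\Big)\mathbf e_1,\qquad Y_j=\frac{(V-x_0)_{i(j)}}2.$$

Here $\eta=0$, and $\zeta$ is conditionally symmetric with $\|\zeta\|\le\sqrt\rho$. Assumption 4 holds, and $\theta(x_0)=0$.

Let $\iota(v,s)$ be the first coordinate of the inverse of $u\mapsto u+s\chi(u)\mathbf e_1$. At $v=(V-x_0)/h$, the density of $V$ is $\frac12\sum_\pm\partial_1\iota(v,\pm s)$, which is close to one. Moreover,

$$\frac{\mathbb E[X_1\mid V]-V_1}h=\frac{\sum_\pm\{\iota(v,\pm s)-v_1\}\,\partial_1\iota(v,\pm s)}{\sum_\pm\partial_1\iota(v,\pm s)}.$$

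The right side is smooth in $(v,s)$ and even in $s$. It vanishes when $s=0$ or $|v|\ge1$. It thus equals $s^2\Upsilon(v,s)$ for a smooth $\Upsilon$ supported in $|v|\le1$. The expansion $\iota=v_1-s\chi+s^2\chi\,\partial_1\chi+O(s^3)$ gives $\Upsilon(v,0)=\partial_1(\chi^2)(v)$. Hence

$$\mathbb E[X\mid V]=V+a(V)\mathbf e_1,\qquad a(V)=c_2^2h^\beta\,\Upsilon\Big(\frac{V-x_0}h,s\Big).$$

This $a$ has Hölder norm $O(c_2^2)$, and $|a(x_0)|\ge ch^\beta$.

In the second model, give $(V,Y)$ the same law as in the first, but define $X=V+a(V)\mathbf e_1$. This model lies in $\mathcal P$ with $\zeta=\eta=0$ in the treated arm, and (13) applies.

In both models, given $V$, the signs $S_i$ are independent and have the same means. The two observable laws are therefore identical, while the effects differ by $c\rho^{\beta/(\beta+1)}$. □

## H Theorem 3

*Proof.* Moving $J$ to block $0$ changes each $A_ls$, $s\in\mathcal S$, by $O(1/d)$. Lemmas 1–5 therefore still hold. Under the stated conditions, $h\asymp N^{-1/(2\beta+p)}$, $\lambda\le1$ and $H=h$. Condition on the data used to select the weights and on the events in the lemmas, tuned to fail with total probability at most $\varepsilon$. The reserved units are independent and identically distributed within each arm.

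For $j\in J$, the bound on $\operatorname{Var}(\zeta_j\mid X,W)$ makes the proof of (11) apply to the scalar $Y_j$. With Lemma 5, the conditional bias of $\hat\theta_J$ is $O(h^\beta)$.

Lemma 3(c) and Hölder's inequality give $\mathbb E|\omega Y_J|^2+\mathbb E|\omega Y_J|^3\le Ch^p$. Since $\int d\nu=1+O(h^\beta)$, (6) shows that a ball of radius $Ch$ about $x_\xi$ has $|\nu|$-mass at least $1/2$. The Cauchy–Schwarz inequality then gives $\mathbb E\omega^2\ge ch^p$. The weight does not involve $\eta_J$, so

$$\operatorname{Cov}(\omega Y_J)\succeq\mathbb E[\omega^2\operatorname{Cov}(\eta_J\mid X)]\succeq ch^pI.$$

The eigenvalues of the conditional covariance of $\hat\theta_J$ thus have order $(n'h^p)^{-1}\asymp a_N^2h^{2\beta}$. The bias is negligible because $a_N\to\infty$. The Lyapunov ratio is $O((n'h^p)^{-1/2})$, which tends to zero. This gives the multivariate central limit theorem and the relative consistency of $\hat V$. The Wald statistic therefore converges conditionally to $\chi^2_{|J|}$, and both claims follow. □
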